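# Two-Sided Guarantees on the Numerical Precision of Deep Neural Networks without Linearization

Claude

*Autonomous unpublished manuscript*

## Abstract

Sakr, Kim and Shanbhag bounded the probability that a fixed-point network disagrees with its floating-point counterpart by linearizing the network at its floating-point state. We keep their quantization model and remove the linearization. The nonlinearities rectify the noise, so their bounds can be exponentially small while the mismatch probability is exponentially close to one. We prove that a linear expansion is valid around a different point, which is computed by a deterministic forward pass. This gives upper and lower bounds on the mismatch probability of fully connected networks with any Lipschitz activation. For fixed depth, width $N$ and noise level $\sigma$, the output is located to within $O(\sigma(\sqrt{\log N}+R))$ in every well-scaled network within Frobenius distance $R$ of a random initialization. Bounds centered at the floating-point output cannot improve on $\sigma\sqrt N$ for this class. For bounded $R$, the precision at which the decision can be predicted falls from $\frac12\log_2N$ to $\frac12\log_2\log N$ significant bits, up to additive constants.

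## 1. Introduction

The cost of running a neural network depends heavily on the number of bits in its weights and activations. A designer therefore needs to know how often a given precision changes the decision of a trained network. This frequency is the mismatch probability $p_m$.

Sakr et al. (2017) gave a Chebyshev bound and a Chernoff bound on $p_m$ in terms of floating-point margins and back-propagated derivatives. Both rest on their equation (7), which keeps only the first-order Taylor term of the output error. The omitted part can dominate. A ReLU near its threshold turns zero-mean noise into a positive offset, and offsets from many neurons can add coherently. This paper computes the resulting shift, with a proved error bound, at precisions where many neurons cross their thresholds.

### 1.1. Related Work

The bounds of Sakr et al. were extended to per-layer precision and to training by Sakr & Shanbhag (2018; 2019). These analyses are also of first order.

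Rigorous nonlinear analyses bound the distance from the floating-point output. They use layer norms (Neyshabur et al., 2018; Gonon et al., 2022), moments of layerwise amplification factors (Houache et al., 2026), or zonotopes (Debbas et al., 2026). Section 4.2 shows that this distance can be $\sqrt N$ times the noise level, so no bound on it can reach the accuracy obtained here. Other results assume that the nonlinear remainder is small (Arora et al., 2018), or require that no ReLU changes state (Nagarajan & Kolter, 2019; Beuzeville et al., 2026). Data-dependent rounding (Zhang et al., 2022; Chee et al., 2025) changes the quantizer and is complementary to our question.

Our forward pass is a form of Gaussian moment propagation, and the recursion itself is not new (Frey & Hinton, 1999; Wright et al., 2024; Kuang & Lin, 2026). Splitting a nonlinearity into an average gain and a residual goes back to Bussgang (1952). The closest guarantees we know are those of Wu et al. (2026), for random weights and polynomial activations, and Clerico et al. (2021), for stochastic networks with one hidden layer. Adams et al. (2024) give Wasserstein bounds for approximations by Gaussian mixtures. Our proof follows Chatterjee (2009) in deducing normality from the concentration of a Stein kernel. His argument needs second derivatives, which we replace by an Efron–Stein inequality for noisy networks.

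### 1.2. Contributions

- We locate the output of a fixed-point network with deterministic weights up to an error governed by a *coherence* parameter of the weights (Theorem 1).
- We replace the Taylor approximation by an expansion with a proved remainder. This gives Chebyshev and Chernoff bounds for the actual network, together with a *lower* bound on $p_m$ (Theorem 2).
- We show that the coherence is $O(\sqrt{\log N}+R)$ throughout a Frobenius ball of radius $R$ around a random initialization, however the weights were trained (Proposition 1).
- We show that the shift cannot be omitted and that the dependence on coherence is optimal (Propositions 2 and 3).

## 2. Fixed-Point Neural Networks

### 2.1. Accuracy of Fixed-Point and Floating-Point Networks

Consider a fully connected network with $L\ge2$ layers and $M$ outputs. All widths, including those of the input and output, are at most $N\ge2$. On input $a^0=x$ it computes
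$$u^l=W^la^{l-1}+b^l,\qquad a^l=\phi(u^l),\qquad z=u^L .$$
The activation $\phi$ is $1$-Lipschitz and acts coordinatewise. ReLU and clipped ReLU are examples.

Let $y=\arg\max_iz_i$, and let $\hat z$ be the fixed-point output. Put
$$p_m(x)=\Pr(\hat z_i\ge\hat z_y\text{ for some }i\ne y),\qquad p_m=\mathbb E_x\,p_m(x).$$
The error rates of the two networks differ by at most $p_m$.

### 2.2. Fixed-Point Quantization

The fixed-point network computes
$$\hat a^0=x+q^0,\quad \hat u^l=(W^l+E^l)\hat a^{l-1}+b^l,\quad \hat a^l=\phi(\hat u^l)+q^l,\quad \hat z=\hat u^L.\tag{1}$$
As in Sakr et al. (2017), all errors are independent. The entries of $q^l$ are uniform on $[-\Delta_A/2,\Delta_A/2]$, and those of $E^l$ are uniform on $[-\Delta_W/2,\Delta_W/2]$. This model is exact for subtractively dithered quantizers that do not overflow (Gray & Stockham, 1993). Biases and accumulations are exact.

### 2.3. Coherence of the Weights

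We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. Define
$$\|B\|_*=\Big(\sum_i\max_jB_{ij}^2\Big)^{1/2}\le\|B\|_F .$$
For $0\le k<l\le L$, let $\mathcal J^{l,k}$ be the set of products $W^lD^{l-1}W^{l-1}\cdots D^{k+1}W^{k+1}$, where each $D$ is diagonal with entries in $[-1,1]$. The *coherence* $\kappa$ is the supremum of $\|B\|_*$ over

1. all $B\in\mathcal J^{l,k}$;
2. all $B=JDJ'^{\top}$ with $J\in\mathcal J^{l,k}$, $J'\in\mathcal J^{j,k}$, $k<j\le l$ and $D$ as above, where the diagonal of $B$ is set to zero if $j=l$.

The coherence depends only on the weights. It is small when no single neuron has a large influence on, or a large correlation with, a typical later neuron.

### 2.4. Setup

Fix an input $x$. Starting from $\nu^0=x$ and $\Omega^0=\frac{\Delta_A^2}{12}I$, define
$$\alpha_{l-1}^2=\|\nu^{l-1}\|^2+\operatorname{tr}\Omega^{l-1},\qquad \sigma_l^2=\frac{\Delta_W^2}{12}\alpha_{l-1}^2,$$
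$$\mu^l=W^l\nu^{l-1}+b^l,\qquad \Sigma^l=W^l\Omega^{l-1}W^{l\top}+\sigma_l^2I.\tag{2}$$
We drop the layer index when a neuron index determines it. For each neuron $h$, let $Y_h\sim\mathcal N(\mu_h,\Sigma_{hh})$. For distinct neurons $h,j$ of a hidden layer, put
$$\nu_h=\mathbb E\phi(Y_h),\quad \lambda_h=\mathbb E\phi'(Y_h),\quad \Omega_{hh}=\operatorname{Var}\phi(Y_h)+\frac{\Delta_A^2}{12},\quad \Omega_{hj}=\lambda_h\lambda_j\Sigma_{hj}.\tag{3}$$
Only one-dimensional Gaussian integrals occur, and they have closed forms for ReLU. The *corrected margins* are
$$m_i=\mu^L_y-\mu^L_i\qquad(i\ne y).$$
They may be negative.

Assume $\sigma=\min_l\sigma_l>0$, and fix a failure probability $\eta\in(0,1)$. Set
$$\delta=\Delta_W\sqrt{N+\log(1/\eta)},\qquad \zeta=\max_{l<L}\frac{\sqrt N\,\|\nu^l\|_\infty}{\alpha_l},\qquad \tau=\kappa+\zeta+\sqrt{\log(N/\eta)} .$$
Here $\zeta$ is a peak-to-average ratio of the activations. The number $\delta$ is essentially the step size relative to a weight of size $N^{-1/2}$, so we call $\log_2(1/\delta)$ the number of *significant bits*.

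Let $K\ge1$ be any number such that, for all $l$,
$$\|W^l\|\le K,\qquad \sigma_l\le K\sigma,\qquad \Delta_A\le K\sigma,\qquad \delta\le K.\tag{4}$$
**All constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $L$ and $K$.** Replacing $\eta$ by $\eta/(CN)$ changes $\delta$ and $\tau$ by constant factors. We use this for union bounds over $O(N)$ events.

When averaging over inputs, we assume (4) for all of them. Otherwise the probability of the exceptional inputs is added to the error.

## 3. Bounds on Mismatch Probability

### 3.1. Corrected Margin Bound

The first result shows that the whole fixed-point network follows the recursion (2)–(3).

**Theorem 1.** *Let $f_h:\mathbb R\to\mathbb R$ be Lipschitz, for each neuron $h$ in layers $1,\dots,L$. With probability at least $1-\eta$,*
$$\Big|\sum_h\big(f_h(\hat u_h)-\mathbb Ef_h(Y_h)\big)\Big|\le C\sigma\tau\Big(\sum_h\operatorname{Lip}(f_h)^2\Big)^{1/2}.\tag{5}$$
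*Consequently, $\|\hat z-\mu^L\|_\infty\le C\sigma\tau$ with probability at least $1-\eta$, and*
$$\Pr_x\Big(\min_{i\ne y}m_i<-C\sigma\tau\Big)-\eta\ \le\ p_m\ \le\ \Pr_x\Big(\min_{i\ne y}m_i\le C\sigma\tau\Big)+\eta.\tag{6}$$

*Proof.* The Supplementary Section proves (5). Its main step is
$$\sum_h\mathcal W_2(\hat u_h,Y_h)^2\lesssim\sigma^2\tau^2,$$
where $\mathcal W_2$ is the quadratic Wasserstein distance between laws. The sum has up to $LN$ terms, yet no factor $N$ appears on the right.

For the consequences, take one $f_h$ to be the identity and the others zero, and use a union bound over the outputs. On the resulting event, each $\hat z_y-\hat z_i$ is within $C\sigma\tau$ of $m_i$. This gives (6). □

To interpret the theorem, consider the usual scaling in which $K=O(1)$, $\alpha_l\asymp\sqrt N$ and $\zeta\lesssim\sqrt{\log N}$. Take $\eta=1/N$, so that $\sigma\asymp\delta$. For the networks of Proposition 1 below, a corrected margin of magnitude $m_0\le1$ determines whether a mismatch occurs once there are
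$$\log_2\frac{\sqrt{\log N}+R}{m_0}+O(1)$$
significant bits. An uncertainty of $\sigma\sqrt N$ requires $\log_2(\sqrt N/m_0)+O(1)$.

### 3.2. Tighter Bound

The second result resolves margins on the scale $\sigma$ itself. For each $i\ne y$, run back-propagation with the gains $\lambda_h$ in place of the derivatives of $\phi$:
$$\beta^L=e_y-e_i,\qquad \gamma^{l-1}=W^{l\top}\beta^l,\qquad \beta^l=\lambda^l\odot\gamma^l\quad(1\le l<L).$$
Here $\odot$ is the entrywise product, and the dependence on $i$ is suppressed. Define the linear noise term and its variance by
$$S_i=\sum_{l=0}^{L-1}\langle\gamma^l,q^l\rangle+\sum_{l=1}^L\langle\beta^l,E^l\nu^{l-1}\rangle,$$
$$s_i^2=\frac{\Delta_A^2}{12}\sum_{l=0}^{L-1}\|\gamma^l\|^2+\frac{\Delta_W^2}{12}\sum_{l=1}^L\|\beta^l\|^2\|\nu^{l-1}\|^2 .$$
These are the expressions of Sakr et al., evaluated at the corrected point.

Let $r=C_1\sigma\tau$ for a sufficiently large constant $C_1$. For hidden neurons $h$, put
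$$\omega_h=\operatorname*{ess\,sup}_{|u-\mu_h|\le r}|\phi'(u)-\lambda_h|,\qquad \chi_i^2=\sum_h\gamma_h^2\omega_h^2 .$$
Thus $\chi_i^2$ measures the gradient energy on neurons that are nonlinear at the scale of the noise.

**Theorem 2.** *Let $\varepsilon_i=C\sigma\tau(\chi_i+\delta+\eta)$. With probability at least $1-\eta$,*
$$|\hat z_y-\hat z_i-m_i-S_i|\le\varepsilon_i\qquad\text{for all }i\ne y.\tag{7}$$
*Hence*
$$\Pr(\exists i:\ m_i+S_i\le-\varepsilon_i)-\eta\ \le\ p_m(x)\ \le\ \Pr(\exists i:\ m_i+S_i\le\varepsilon_i)+\eta,\tag{8}$$
*and*
$$p_m\le\eta+\mathbb E_x\sum_{i\ne y}\min\left\{\frac{2s_i^2}{9(m_i-\varepsilon_i)_+^2},\ \exp\left(-\frac{(m_i-\varepsilon_i)_+^2}{2s_i^2}\right)\right\}.\tag{9}$$

*Proof.* Define the residual $\psi_h(u)=\phi(u)-\nu_h-\lambda_h(u-\mu_h)$, which satisfies $\mathbb E\psi_h(Y_h)=0$. By (1) and (2), $\hat a^0-\nu^0=q^0$ and
$$\hat u^l-\mu^l=W^l(\hat a^{l-1}-\nu^{l-1})+E^l\hat a^{l-1},$$
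$$\hat a^l-\nu^l=\lambda^l\odot(\hat u^l-\mu^l)+\psi(\hat u^l)+q^l .$$
Substituting these repeatedly into $\langle\beta^L,\hat u^L-\mu^L\rangle$ gives the exact identity
$$\hat z_y-\hat z_i=m_i+S_i+\sum_h\gamma_h\psi_h(\hat u_h)+\sum_l\langle\beta^l,E^l(\hat a^{l-1}-\nu^{l-1})\rangle.\tag{10}$$
Note that $\|\beta^l\|,\|\gamma^l\|\lesssim1$.

Consider the first sum in (10). Let $\tilde\psi_h$ be $\psi_h$ composed with the projection onto $I_h=[\mu_h-r,\mu_h+r]$. It is $\omega_h$-Lipschitz on $\mathbb R$. Apply (5) to each single neuron, and to $f_h=\gamma_h\tilde\psi_h$ for each $i$. With probability at least $1-\eta/2$, every $\hat u_h$ lies in $I_h$ and, for all $i$,
$$\Big|\sum_h\gamma_h\big(\psi_h(\hat u_h)-\mathbb E\tilde\psi_h(Y_h)\big)\Big|\lesssim\sigma\tau\chi_i .$$
The function $\psi_h$ is $2$-Lipschitz, and $\Sigma_{hh}\lesssim\sigma^2$ by Lemma 3. For large $C_1$, therefore,
$$|\mathbb E\tilde\psi_h(Y_h)|\le2\,\mathbb E(|Y_h-\mu_h|-r)_+\lesssim\sigma\eta/N .$$
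So the first sum is $O(\sigma\tau\chi_i+\sigma\eta)$.

In the second sum, $E^l$ is independent of $\hat a^{l-1}$. By Hoeffding's inequality, with probability at least $1-\eta/4$, the $l$-th term is $O(\tau\Delta_W\|\hat a^{l-1}-\nu^{l-1}\|)$ for all $l$ and $i$. By (17) in the Supplementary Section, $\Delta_W\|\hat a^{l-1}-\nu^{l-1}\|\lesssim\sigma\delta$ for all $l$ with probability at least $1-\eta/4$. This proves (7), and (8) follows.

Finally, $S_i$ is a sum of independent centered uniform variables, so it is symmetric and log-concave. For $t>0$, Gauss's inequality for unimodal laws gives $\Pr(S_i\le-t)\le2s_i^2/(9t^2)$. The inequality $\sinh(v)/v\le e^{v^2/6}$ and the Chernoff bound give $\Pr(S_i\le-t)\le e^{-t^2/(2s_i^2)}$. A union bound in (8) yields (9). □

The two terms in (9) are the nonlinear counterparts of Theorems 1 and 2 of Sakr et al., with the Chebyshev factor $1/2$ reduced to $2/9$. The product form of their Chernoff bound also applies to $S_i$ and can be inserted in (8).

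The two sides of (8) are close when $\varepsilon_i\ll s_i$. A log-concave density of variance $s_i^2$ is at most $1/s_i$ (Lovász & Vempala, 2007, Lemma 5.5). Moreover, $\Delta_W^2\operatorname{tr}\Omega^{L-1}\lesssim\delta^2\sigma^2$. Hence for $\delta\le c$ we have $\Delta_W\|\nu^{L-1}\|\gtrsim\sigma$, so $s_i\gtrsim\sigma$ and
$$\Big|p_m(x)-\Pr\Big(\min_{i\ne y}(m_i+S_i)\le0\Big)\Big|\le\eta+C\tau\sum_{i\ne y}(\chi_i+\delta+\eta).\tag{11}$$

For ReLU, $\chi_i^2\lesssim\eta^2+\sum_{h:|\mu_h|\le r}\gamma_h^2$, and the last sum can be read off from the two passes. Suppose it is $O(r)$, which says that the gradient does not concentrate at the threshold. Suppose also that $M$ is bounded and $\tau\lesssim\sqrt{\log N}$, in the scaling of Section 3.1. Then the right side of (11) tends to zero as soon as $\delta=o((\log N)^{-3/2})$. In this case $O(\log\log N)$ significant bits suffice for an asymptotically exact formula for $p_m(x)$.

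## 4. Examples

### 4.1. Networks Trained from a Random Initialization

**Proposition 1.** *Let $W_0^1,\dots,W_0^L$ have independent centered entries of sub-Gaussian norm at most $K/\sqrt N$. With probability at least $1-Ce^{-N}$, the following holds for all $R\ge0$ simultaneously. Every network with $\|W^l\|\le K$ and $\|W^l-W_0^l\|_F\le R$ for all $l$ has $\kappa\lesssim\sqrt{\log N}+R$.*

*Proof.* By (F4) in the Supplementary Section, the event $\mathcal G=\{\|W_0^l\|\le C\text{ for all }l\}$ has probability at least $1-Ce^{-N}$.

Fix one of the products $B$ in Section 2.3, formed from $W_0$ with fixed diagonal factors. Fix also a choice $\pi(i)$ of one column for each row $i$, with $\pi(i)\ne i$ when the diagonal is deleted. Let $w_i$ be the rows of $W_0^l$. Then $B_{i,\pi(i)}=\langle w_i,v_i\rangle$, where $v_i=Fe_{\pi(i)}$, or $v_i=Fw_{\pi(i)}$ in the case $j=l$. The matrix $F$ depends only on earlier layers, and $\|v_i\|\le C$ on $\mathcal G$.

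In the case $j=l$, every subgraph of the graph with edges $\{i,\pi(i)\}$ has at most as many edges as vertices. The graph therefore has a proper $3$-coloring. In the other case, give all rows one color.

Condition on the earlier layers and on the rows outside a color class $I$. The vectors $v_i$, $i\in I$, are then fixed. If their norms are at most $C$, independence gives
$$\mathbb E\exp\Big(cN\sum_{i\in I}\langle w_i,v_i\rangle^2\Big)\le2^N .$$
Thus, for any $A>0$,
$$\Pr\Big(\mathcal G\cap\Big\{\sum_iB_{i,\pi(i)}^2>3A\log N\Big\}\Big)\le3\cdot2^Ne^{-cAN\log N}.$$

There are at most $N^N$ choices of $\pi$, and at most $(2N+1)^{2LN}$ choices of diagonal factors with entries in $N^{-1}\mathbb Z$. For a large constant $A$, a union bound covers all of them with failure probability at most $e^{-N}$. On $\mathcal G$, rounding arbitrary diagonal factors to this grid changes $B$ by $O(N^{-1/2})$ in Frobenius norm. So $W_0$ has coherence $O(\sqrt{\log N})$.

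Finally, replacing the factors $W_0^l$ by $W^l$ one at a time changes each $B$ by $O(R)$ in Frobenius norm. □

The update $W-W_0$ may depend arbitrarily on the initialization and the data. A constant $R$ permits updates of bounded rank whose spectral norm is comparable to that of the initialization. Taking $W_0=0$ in the last step of the proof also gives $\kappa\lesssim\max_l\|W^l\|_F\lesssim\sqrt N$ for every network satisfying (4).

### 4.2. A Network on Which the First-Order Bounds Fail

**Proposition 2.** *Let $N$ be even and sufficiently large, let $0<d\le t\le1$, and suppose that $\Lambda=d\sqrt N/t\ge C\sqrt{\log N}$. Take $\Delta_A=d$ and $\Delta_W=d/\sqrt N$. There are a two-layer ReLU network and an input $x$, with $K,\zeta=O(1)$ and $\kappa\lesssim\sqrt{\log N}$, for which the two bounds of Sakr et al. are at most $C/\Lambda^2$ and $e^{-c\Lambda^2}$, whereas*
$$p_m(x)\ge1-e^{-c\Lambda^2}.$$

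*Proof.* Take $x=(1,\dots,1)\in\mathbb R^N$. Let $W^1$ be an $N\times N$ matrix with entries $\pm N^{-1/2}$ and bounded norm for which the conclusion of Proposition 1 holds with $W_0^2=0$. Choose the biases so that $u^1_j=tj/N$ for $j\le N/2$, and $u_j^1=1$ otherwise. Let $z_2=N^{-1/2}\sum_{j\le N/2}a_j^1$. Then $\alpha_0,\alpha_1\asymp\sqrt N$ and $\sigma\asymp d$, and the stated bounds on $K,\zeta,\kappa$ hold whenever $\log(1/\eta)\le N$.

Since $\mu^1=u^1$, we have $\nu_j-u_j^1=\mathbb E(-Y_j)_+\ge0$. This is at least $cd$ when $u_j^1\le d$, which holds for at least $cdN/t$ indices $j\le N/2$. Hence
$$\theta:=\mu_2^2-z_2\gtrsim d\Lambda .$$
Give the first output zero weights, and a bias equal to the value $z_2+\theta/2$. The floating-point margin is then $\theta/2$, and the corrected margin is $-\theta/2$.

The linearized noise has variance $s^2\lesssim d^2$. The two first-order bounds are at most $2s^2/\theta^2$ and $e^{-\theta^2/(8s^2)}$, the second because $\sinh(v)/v\le e^{v^2/6}$.

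Now apply Theorem 1 with $\eta=e^{-c\Lambda^2}$. If $c$ is small and $\Lambda/\sqrt{\log N}$ is large, then $C\sigma\tau<\theta/2$. So (6) gives the lower bound. □

With $t=1$, the preactivations feeding $z_2$ are evenly spread over an interval of constant length. Even so, the first-order bounds fail at precisions up to $\frac12\log_2(N/\log N)-O(1)$ significant bits. With $t=d$, the output moves by order $\sigma\sqrt N$ with high probability. No bound on $\|\hat z-z\|$ that is valid for this class can be of smaller order.

### 4.3. A Network with Large Coherence

**Proposition 3.** *For $C\log N\le k\le N/2$, there are a three-layer ReLU network, an input and a precision such that $K,\zeta=O(1)$, $\kappa\lesssim\sqrt k$, and $|\mathbb E\hat z_1-\mu_1^3|\gtrsim\sigma\sqrt k$.*

*Proof.* Take $x=(1,\dots,1)$, $\Delta_A=0$ and $\Delta_W=d/\sqrt N$ with $d\le1$. Let $W^1=0$, and let $W^2$ project onto the first $k$ of $N$ coordinates. Let $z_1=k^{-1/2}\sum_{j\le k}a_j^2$ and $z_2=0$. Then $\kappa\lesssim\sqrt k$.

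Hidden neurons $j>k$ have bias $1$. Those with $j\le k$ have bias $0$ in the first layer and $b\sigma_2$ in the second, for a bounded $b$ chosen below. Then all $\alpha_l\asymp\sqrt N$, so $K,\zeta=O(1)$ uniformly in $d$.

In the Gaussian chain of Section S.3, a second-layer neuron $j\le k$ has the law of $\sigma_2(b+\vartheta g_++g')$. Here $g,g'$ are independent standard Gaussians, and $\vartheta=\sigma_1/\sigma_2$ lies in a fixed compact subset of $(0,\infty)$. The corresponding $Y_j$ is the Gaussian with the same mean and variance.

The variable $V=\vartheta g_++g'$ has positive third cumulant, so it is not Gaussian. The function $b\mapsto\mathbb E(b+V)_+$ determines the law of $V$, so it differs from its Gaussian counterpart at some $b$. By continuity and compactness in $\vartheta$, we can choose a bounded $b$ for which the difference is at least $c$.

The mean of the chain's first output therefore differs from $\mu_1^3$ by at least $c\sigma\sqrt k$. By (15), it differs from $\mathbb E\hat z_1$ by $O(\sigma(1+d\sqrt k+d\sqrt{\log N}))$. Take $d$ to be a small constant. □

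Section S.4 shows that $\hat z_1$ concentrates around its mean on the scale $\sigma$. The linear dependence on $\kappa$ in Theorem 1 is therefore optimal.

## 5. Conclusion

Quantization both shifts the operating point of a network and adds fluctuations around it. The first-order theory omits the shift. Once the shift is computed, the mismatch probability can be bounded from both sides at precisions far below those at which the floating-point linearization is valid.

The results have limits. The constants are not evaluated, and those from our proof grow at least exponentially with depth, so the gain is in the dependence on width. The recursion costs $O(LN^3)$ operations for each input and precision. We bound $\kappa$ but give no efficient way to compute it. Shared weights and undithered rounding, where the required independence fails, are not covered.

## Supplementary Section: Proof of Theorem 1

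We use the Efron–Stein inequality, the Gaussian Poincaré inequality, and Gaussian concentration for Lipschitz functions. The last also applies to independent uniform variables, which are Lipschitz images of Gaussians. We need four further facts. Below, $g$ is a standard Gaussian vector and $\operatorname{sd}$ denotes standard deviation.

- **(F1)** $\|\mathbb E[gH]\|^2\le\operatorname{Var}H$ for every square-integrable $H$. This is Bessel's inequality.
- **(F2)** For Lipschitz $F_1,F_2$,
$$\operatorname{Cov}(F_1(g),F_2(g))=\int_0^1\mathbb E\langle\nabla F_1(g),\nabla F_2(g')\rangle\,d\rho,$$
where $g'$ is a jointly Gaussian copy of $g$ with cross-covariance $\rho I$ (Bobkov et al., 2001).
- **(F3)** If $\operatorname{Cov}(X,f(X))=\mathbb E[\Gamma f'(X)]$ for all Lipschitz $f$, then $\mathbb E\Gamma=\operatorname{Var}X$ and
$$\mathcal W_2\big(X,\mathcal N(\mathbb EX,\operatorname{Var}X)\big)\le\operatorname{sd}(\Gamma)/\operatorname{sd}(X).$$
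This is Proposition 3.1 of Ledoux et al. (2015), applied after rescaling to the Stein kernel $\mathbb E[\Gamma\mid X]$.
- **(F4)** A matrix with at most $N$ rows and columns, and independent centered entries of sub-Gaussian norm at most $1$, has norm at most $C(\sqrt N+t)$ with probability at least $1-2e^{-t^2}$ (Vershynin, 2018, Theorem 4.4.5).

### S.1. An Efron–Stein Inequality for Noisy Networks

A *Gaussian chain* is a sequence
$$X^0=b^0+\sigma_0g^0,\qquad X^l=b^l+W^l\phi(X^{l-1})+\sigma_lg^l\quad(1\le l\le L),$$
with independent standard Gaussian vectors $g^l$. Each neuron $h$ may have its own activation $\phi_h$. The Lipschitz constants, the norms $\|W^l\|$ and the ratios $\sigma_l/\sigma_k$ are at most $C$. The biases are arbitrary.

**Lemma 1.** *Let $H$ and $H_h$ be bounded measurable functions of $X=(X^0,\dots,X^L)$, where $H_h$ does not depend on the coordinate $X_h$. Then*
$$\operatorname{Var}H\lesssim\sum_h\mathbb E(H-H_h)^2 .$$

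*Proof.* Let $\mathcal F_l$ be generated by $X^0,\dots,X^l$, with $\mathcal F_{-1}$ trivial. Put $H^l=\mathbb E[H\mid\mathcal F_l]$, and $H_h^l=\mathbb E[H_h\mid\mathcal F_l]$ for $h$ in layer $l$. In this proof, sums over $h$ run over layer $l$. Set
$$V_l=\mathbb E(H^l-H^{l-1})^2,\qquad A_l=\sum_h\mathbb E(H-H_h)^2 .$$

Given $\mathcal F_{l-1}$, the coordinates of $X^l$ are independent Gaussians. Apply the Efron–Stein inequality, split $H^l=(H^l-H_h^l)+H_h^l$ in coordinate $h$, and use the one-dimensional Poincaré inequality on the second part. This gives
$$V_l\le2A_l+2\sigma_l^2\sum_h\mathbb E\Big(\frac{\partial H_h^l}{\partial X_h}\Big)^2 .$$

For $l=L$ the derivatives vanish. For $l<L$, the function $H_h^l$ depends on $X_h$ only through the conditional mean of $X^{l+1}$. It is therefore Lipschitz in $X_h$, and differentiating the Gaussian density gives, almost everywhere,
$$\frac{\partial H_h^l}{\partial X_h}=\frac{\phi_h'(X_h)}{\sigma_{l+1}}\big\langle W^{l+1}e_h,\ \mathbb E[g^{l+1}H_h\mid\mathcal F_l]\big\rangle .$$

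Write $H_h=H+(H_h-H)$. The vector $\mathbb E[g^{l+1}H\mid\mathcal F_l]=\mathbb E[g^{l+1}H^{l+1}\mid\mathcal F_l]$ does not depend on $h$, and its expected squared norm is at most $V_{l+1}$ by (F1). The first part thus contributes $O(V_{l+1})$ to $V_l$. By (F1) again, the second part contributes $O(\mathbb E(H_h-H)^2)$ for each $h$.

Hence $V_l\lesssim A_l+V_{l+1}$, with $V_{L+1}=0$. Backward induction and $\operatorname{Var}H=\sum_lV_l$ finish the proof. □

Let $X$ and $X'$ be driven by the $\rho$-correlated vectors $g$ and $g'$. Fix bounded Borel versions of the derivatives $\phi_h'$, and call $D_h=\phi_h'(X_h)$ and $D_h'=\phi_h'(X_h')$ the *gates*. For a polynomial $H$ in the gates, put
$$\partial_hH=H-H|_{D_h=0},\qquad \partial_h'H=H-H|_{D'_h=0}.$$

**Lemma 2.** *For $0\le\rho<1$,*
$$\operatorname{Var}H\lesssim\frac1{1-\rho}\,\mathbb E\sum_h\big[(\partial_hH)^2+(\partial_h'H)^2\big].$$

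*Proof.* Write $g=\sqrt\rho\,\xi+\sqrt{1-\rho}\,\xi_1$ and $g'=\sqrt\rho\,\xi+\sqrt{1-\rho}\,\xi_2$, with independent standard Gaussian vectors $\xi,\xi_1,\xi_2$. Given $\xi$, the pair $(X,X')$ is a Gaussian chain with block-diagonal weights and unchanged noise ratios. Lemma 1 therefore bounds $\mathbb E\operatorname{Var}(H\mid\xi)$ by a constant times the expected sum. Also,
$$\nabla_\xi\mathbb E[H\mid\xi]=\sqrt{\rho/(1-\rho)}\ \mathbb E[(\xi_1+\xi_2)H\mid\xi].$$
By (F1) and the Poincaré inequality, $\operatorname{Var}\mathbb E[H\mid\xi]\le\frac{2\rho}{1-\rho}\mathbb E\operatorname{Var}(H\mid\xi)$. Adding the two parts of the variance proves the lemma. □

### S.2. Accuracy of the Recursion for Gaussian Chains

For a Gaussian chain, run (2)–(3) with its prescribed noise levels $\sigma_l\asymp\sigma$ and with $\Delta_A=0$, starting from $\mu^0=b^0$ and $\Sigma^0=\sigma_0^2I$.

**Lemma 3.** *We have $\|\Sigma^l\|,\|\Omega^l\|\lesssim\sigma^2$ and $\sum_h\mathcal W_2(X_h,Y_h)^2\lesssim\sigma^2\kappa^2$.*

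*Proof.* Rescale so that $\sigma=1$. This preserves the weights and the Lipschitz constants. The matrix $\Omega^l$ differs from $\operatorname{diag}(\lambda^l)\Sigma^l\operatorname{diag}(\lambda^l)$ by a diagonal matrix with entries $O(\Sigma_{hh})$. The first claim follows by induction.

*Step 1: the Gram matrix of the gradients.* Each $X_h$ is an $O(1)$-Lipschitz function of $g$ and has a density, so the chain rule holds almost surely. Put
$$T_{ij}=\langle\nabla_gX_i,\nabla_{g'}X'_j\rangle .$$
Let $G_{ih}$ be the derivative of $X_i$ with respect to the activation of an earlier neuron $h$, and zero otherwise. Its blocks are $G^{l,k}=W^lD^{l-1}\cdots D^{k+1}W^{k+1}$, where $D^k$ is now the diagonal matrix of gates. Define $G'$ likewise. The matrices $T,G,G'$ are polynomials in the gates and have norm $O(1)$. For layers $j\le l$,
$$T^{l,j}=\sum_{k<j}\sigma_k^2\,G^{l,k}D^kD'^k(G'^{j,k})^\top+\begin{cases}\sigma_j^2G^{l,j}D^j,&j<l,\\ \sigma_l^2I,&j=l.\end{cases}$$

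For $i$ in layer $l$, let $\kappa_i$ be the maximum of $|G_{ih}|+|T_{ih}|$ over all $h\ne i$ in layers up to $l$. The definition of coherence gives $\sum_i\kappa_i^2\lesssim\kappa^2$ for every value of the gates.

Let $v$ be a deterministic unit vector supported on layer $l$. Consider $H=(T\tilde v)_i$, where either $\tilde v=v$, or $\tilde v=D'v$ and $v_i=0$. Setting $D_h$ to zero subtracts $G_{ih}D_h\nabla X_h$ from $\nabla X_i$. Thus, for $h$ in an earlier layer,
$$\partial_hH=D_hG_{ih}(T\tilde v)_h,\qquad \partial_h'H=D_h'T_{ih}(G'^\top\tilde v)_h .$$
The only other nonzero differences occur in the second case. They are $\partial_h'H=T_{ih}D_h'v_h$, for $h\ne i$ in layer $l$. The sum of all squared differences is therefore $O(\kappa_i^2)$, and Lemma 2 gives
$$\operatorname{Var}\big((T\tilde v)_i\big)\lesssim\frac{\mathbb E\kappa_i^2}{1-\rho}.\tag{12}$$

*Step 2: the marginals.* By (F2), the variable $\Gamma_i=\int_0^1\mathbb E[T_{ii}\mid g]\,d\rho$ satisfies the hypothesis of (F3) for $X_i$. Take $\tilde v=e_i$ in (12). Minkowski's inequality gives
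$$\Big(\sum_i\operatorname{Var}\Gamma_i\Big)^{1/2}\lesssim\kappa\int_0^1\frac{d\rho}{\sqrt{1-\rho}}\lesssim\kappa.\tag{13}$$

*Step 3: the covariances.* Let $\bar\lambda_i=\mathbb ED_i$. For $i\ne j$ in one layer,
$$\mathbb E[D_iT_{ij}D_j']-\bar\lambda_i\bar\lambda_j\mathbb ET_{ij}=\operatorname{Cov}(D_i,T_{ij}D_j')+\bar\lambda_i\operatorname{Cov}(T_{ij},D_j').$$
By duality, the Cauchy–Schwarz inequality and (12),
$$\sum_{j\ne i}\operatorname{Cov}(D_i,T_{ij}D_j')^2=\sup_{\|v\|=1,\ v_i=0}\operatorname{Cov}\big(D_i,(TD'v)_i\big)^2\lesssim\frac{\mathbb E\kappa_i^2}{1-\rho}.$$
Exchanging $g$ and $g'$ shows that $\operatorname{Cov}(T_{ij},D_j')=\operatorname{Cov}(T_{ji},D_j)$. The same argument with $\tilde v=v$ bounds the sum of its squares over $i$ by $C\,\mathbb E\kappa_j^2/(1-\rho)$. Sum over the remaining index, take square roots, and integrate in $\rho$. By (F2),
$$\Big(\sum_{i\ne j}\big[\operatorname{Cov}(\phi_i(X_i),\phi_j(X_j))-\bar\lambda_i\bar\lambda_j\operatorname{Cov}(X_i,X_j)\big]^2\Big)^{1/2}\lesssim\kappa.\tag{14}$$

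*Step 4: induction over layers.* Put
$$\epsilon_l=\|\mathbb EX^l-\mu^l\|+\|\operatorname{Cov}X^l-\Sigma^l\|_F,$$
so that $\epsilon_0=0$. For $i$ in layer $l$, let $w_i=\mathcal W_2(X_i,Y_i)$. Both $\operatorname{Var}X_i$ and $\Sigma_{ii}$ lie between two positive constants. By (F3) and the triangle inequality,
$$w_i\lesssim\operatorname{sd}(\Gamma_i)+|\mathbb EX_i-\mu_i|+|\operatorname{Var}X_i-\Sigma_{ii}| .$$
So (13) gives $\|w\|\lesssim\kappa+\epsilon_l$.

An optimal coupling shows that the means and covariance matrices of $(X_i,\phi_i(X_i))$ and $(Y_i,\phi_i(Y_i))$ differ by $O(w_i)$. Furthermore,
$$\operatorname{Cov}(X_i,\phi_i(X_i))=\mathbb E[\Gamma_iD_i]=\bar\lambda_i\operatorname{Var}X_i+O(\operatorname{sd}\Gamma_i),$$
while $\operatorname{Cov}(Y_i,\phi_i(Y_i))=\lambda_i\Sigma_{ii}$. Hence $|\bar\lambda_i-\lambda_i|\lesssim w_i+\operatorname{sd}\Gamma_i$.

It follows that $\mathbb E\phi(X^l)-\nu^l$, the diagonal of $\operatorname{Cov}\phi(X^l)-\Omega^l$, and $\bar\lambda^l-\lambda^l$ all have Euclidean norm $O(\kappa+\epsilon_l)$. By (14), the off-diagonal part of $\operatorname{Cov}\phi(X^l)-\Omega^l$ has Frobenius norm at most
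$$C\big(\kappa+\epsilon_l+\|\Sigma^l\|\,\|\bar\lambda^l-\lambda^l\|\big)\lesssim\kappa+\epsilon_l .$$
The true means and covariances obey the linear relations (2) exactly. Therefore $\epsilon_{l+1}\lesssim\kappa+\epsilon_l$. By induction $\epsilon_l\lesssim\kappa$, and so $\|w\|\lesssim\kappa$ in every layer. □

### S.3. From Uniform Errors to a Gaussian Chain

Return to the network (1), with the $\sigma_l$ of Section 2.4. Using the same activation errors $q^l$, define
$$Z^0=x+q^0,\qquad X^l=W^lZ^{l-1}+b^l+\sigma_lg^l,\qquad Z^l=\phi(X^l)+q^l .$$

This is part of a Gaussian chain. To see this, set $\sigma_0=\sigma$ and let $\Phi$ be the standard normal distribution function. Represent each $q^l_j$ by an auxiliary neuron in layer $l$, with zero bias, zero incoming weights, and activation $u\mapsto\Delta_A(\Phi(u/\sigma_l)-\frac12)$. Its outgoing weights are column $j$ of $W^{l+1}$. Layer $0$ contains only auxiliary neurons, and $W^1x$ is absorbed into $b^1$.

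By (4), the new activations are $O(1)$-Lipschitz. The new matrices duplicate columns and add zero rows, so the spectral norms and the coherence at most double. On the original neurons, the chain's recursion is exactly (2)–(3). Thus Lemma 3 applies.

**Lemma 4.** *There is a coupling under which, for every $l$,*
$$\big(\mathbb E\|\hat u^l-X^l\|^2\big)^{1/2}\lesssim\sigma\Big(\zeta+\Delta_W\sqrt N\big(\kappa+\sqrt{\log N}\big)\Big).\tag{15}$$
*Consequently,*
$$\sum_h\mathcal W_2(\hat u_h,Y_h)^2\lesssim\sigma^2\tau^2.\tag{16}$$

*Proof.* Let $U_k$ be independent and uniform on $[-\frac12,\frac12]$. Integration by parts shows that $\sum_ka_kU_k$ satisfies the hypothesis of (F3) with $\Gamma=\frac12\sum_ka_k^2(\frac14-U_k^2)$. Since $\operatorname{sd}\Gamma\lesssim\|a\|_\infty\|a\|$,
$$\mathcal W_2\Big(\Delta_W\sum_ka_kU_k,\ \mathcal N(0,\sigma_{l+1}^2)\Big)\lesssim\Delta_WQ_l(a),\qquad Q_l(a)=\|a\|_\infty+\big|\|a\|-\alpha_l\big| .$$

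Given the earlier layers, the coordinates of $E^{l+1}\hat a^l$ are independent sums of this form. Generate them from the coordinates of $g^{l+1}$ by the quantile coupling, which is optimal for $\mathcal W_2$. Let $d_l$ be the left side of (15), with $d_0=0$. Since $Q_l$ is $2$-Lipschitz and $\Delta_W\sqrt N\le K$,
$$d_{l+1}\lesssim d_l+\Delta_W\sqrt N\,\big(\mathbb EQ_l(Z^l)^2\big)^{1/2}.$$

Lemma 3 and the triangle inequality give
$$\|\mathbb EZ^l-\nu^l\|+\big|(\mathbb E\|Z^l\|^2)^{1/2}-\alpha_l\big|\lesssim\sigma\kappa .$$
The vector $Z^l$ is an $O(\sigma)$-Lipschitz function of a standard Gaussian vector. Hence $\operatorname{Var}\|Z^l\|\lesssim\sigma^2$ and $\mathbb E\|Z^l-\mathbb EZ^l\|_\infty^2\lesssim\sigma^2\log N$. Therefore
$$\big(\mathbb EQ_l(Z^l)^2\big)^{1/2}\lesssim\|\nu^l\|_\infty+\sigma\big(\kappa+\sqrt{\log N}\big).$$
Finally, $\Delta_W\sqrt N\|\nu^l\|_\infty\le\zeta\Delta_W\alpha_l\lesssim\sigma\zeta$. Induction proves (15), and Lemma 3 then gives (16). □

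### S.4. Concentration

By (F4), there is a constant $C_0$ for which the event
$$\mathcal E=\{\|E^l\|\le C_0\delta\text{ for all }l\}$$
fails with probability at most $\eta e^{-N}/4$. Let $\check E^l$ be the Frobenius projection of $E^l$ onto the convex set $\{B:\|B\|\le C_0\delta\}$. This projection is $1$-Lipschitz and fixes $0$. Let $\check u,\check a$ be given by (1) with $\check E^l$ in place of $E^l$. They equal $\hat u,\hat a$ on $\mathcal E$.

Since $|\phi(\mu_h)-\nu_h|\le\Sigma_{hh}^{1/2}\lesssim\sigma$ and $\Delta_A\lesssim\sigma$, we have $\|\check a^0-\nu^0\|\lesssim\sigma\sqrt N$ and
$$\|\check a^l-\nu^l\|\le\|\check u^l-\mu^l\|+C\sigma\sqrt N,$$
$$\check u^l-\mu^l=(W^l+\check E^l)(\check a^{l-1}-\nu^{l-1})+\check E^l\nu^{l-1}.$$
Using $\Delta_W\|\nu^l\|\lesssim\sigma$, induction gives
$$\Delta_W\|\check a^l-\nu^l\|\lesssim\sigma\delta.\tag{17}$$
The same bound holds for $\hat a^l$ on $\mathcal E$.

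In particular, $\Delta_W\|\check a^l\|\lesssim\sigma$. Write the errors as $\Delta_W$ or $\Delta_A$ times uniform variables on $[-\frac12,\frac12]$. For two realizations of these variables, marked by subscripts $1$ and $2$,
$$\|\check u_1^l-\check u_2^l\|\le(K+C_0\delta)\|\check a_1^{l-1}-\check a_2^{l-1}\|+\|E_1^l-E_2^l\|_F\,\|\check a_2^{l-1}\| .$$
By induction, the vector $\check u$ of all preactivations is an $O(\sigma)$-Lipschitz function of those variables.

The deterministic bound $\|\check E^l\|_F\le\|E^l\|_F\le\Delta_WN$, inserted in the recursion preceding (17), shows that both $\hat u$ and $\check u$ always lie within $C\sigma N^L$ of $\mu$. Hence
$$\mathbb E\|\hat u-\check u\|\lesssim\sigma N^Le^{-N}\lesssim\sigma .$$

Now let $F(u)=\sum_hf_h(u_h)$. It is $\ell$-Lipschitz, where $\ell^2=\sum_h\operatorname{Lip}(f_h)^2$. With probability at least $1-\eta/2$, concentration gives
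$$|F(\check u)-\mathbb EF(\check u)|\lesssim\sigma\ell\sqrt{\log(4/\eta)}\lesssim\sigma\tau\ell .$$
We also have $|\mathbb EF(\check u)-\mathbb EF(\hat u)|\lesssim\sigma\ell$. By (16) and the Cauchy–Schwarz inequality,
$$\Big|\mathbb EF(\hat u)-\sum_h\mathbb Ef_h(Y_h)\Big|\le\sum_h\operatorname{Lip}(f_h)\,\mathcal W_2(\hat u_h,Y_h)\lesssim\sigma\tau\ell .$$
Since $\hat u=\check u$ on $\mathcal E$, these three estimates prove (5). □
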